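# Gaussian Process Regression with Distant Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor and Vecchia approximations make Gaussian process regression feasible on large data sets. For a Matérn kernel of smoothness $\nu$ in dimension $d$, their exponential accuracy has been proved when $\nu+d/2$ is an integer, which excludes $\nu=1/2,3/2,5/2$ in the plane. This paper determines the rates in the remaining case. Prediction from the $m$ nearest observations inflates the posterior variance by a relative amount of order $m^{-2-2\nu/d}$, whereas the best subset of size $m$ achieves $m^{-3-4\nu/d}$. The optimal rate is attained by the near neighbors together with their inversions in a sphere. The results cover irregular exact designs and, with $m$ measured against the local effective sample size, noisy random designs. We also obtain matching bounds for boundary-conditioned Vecchia approximations, and show that polylogarithmic conditioning sets fail under every ordering.

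## 1. Introduction

Gaussian processes are routinely fitted to remote sensing records, computer experiments and other data for which the full covariance matrix cannot be factorized. A common remedy is to base each prediction on a small subset of the observations. Local regression [1, 6] does so for each test point. Vecchia approximations [4, 7, 19] do so for each factor of the joint density. The usual subset consists of the nearest observations, which have the largest marginal correlations with the target.

This choice is justified by the screening effect. Stein [16] proved that near observations are asymptotically sufficient on a grid, and later studied fixed numbers of irregularly placed observations [17]. For growing irregular designs, Schäfer, Sullivan and Owhadi [15] and Schäfer, Katzfuss and Owhadi [14] established exponential accuracy for Green functions of elliptic boundary value problems. Kang et al. [11] derived statistical guarantees with polylogarithmically many neighbors. These results, like those on Lagrange functions in [8], use the fact that the precision operator is differential. For a Matérn kernel this requires an integer order $\nu+d/2$. Fractional orders were examined numerically in [15], but to our knowledge their rates have remained open.

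It has also been unclear whether the nearest observations are the right ones. Stein, Chi and Welty [18] found benefits in including some distant observations, and greedy selection methods [6, 9] often outperform nearest neighbors in experiments. We know of no result showing whether the gain is a constant factor or a better rate. Table 1 summarizes the available theory.

**Table 1.** Guarantees for prediction from a subset of the observations

| Work | Irregular sites? | Fractional order? | Growing subsets? | Optimal rate over all subsets? |
|---|---|---|---|---|
| [16] | no | yes | yes | no |
| [17] | yes | rough fields | no | no |
| [11, 14, 15] | yes | no | yes | no |
| This paper | yes | yes | yes | yes |

We answer both questions. At fractional order the screening effect is polynomial, and nearest neighbors have a strictly suboptimal exponent. Even selecting the observations with the largest exact regression weights is suboptimal. A geometric rule that spends part of its budget on distant observations attains the best possible exponent.

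Section 2 describes the model and the rule. Section 3 states the rates and their consequences, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. Mirror selection and local prediction

### 2.1. Notation

Fix $d\ge1$ and $\nu>0$, and put
$$s=\nu+d/2,\qquad \kappa=d+2s=2d+2\nu .$$
Write $\langle x\rangle=(1+|x|^2)^{1/2}$, and call $Q_z=z+[-\frac12,\frac12)^d$, $z\in\mathbb Z^d$, the lattice cubes. For $\lambda>0$ and real $f,g\in H^s(\mathbb R^d)$, define
$$\mathcal E(f,g)=(2\pi)^{-d}\int(\lambda^2+|\omega|^2)^s\,\hat f(\omega)\overline{\hat g(\omega)}\,d\omega .$$
Denote by $\|f\|_s^2$ and $|f|_s^2$ the values of $\mathcal E(f,f)$ at $\lambda=1$ and $\lambda=0$. The total variation of a signed measure is $\|\mu\|$. Positive constants $c,C$ may change between occurrences, and $\asymp$ denotes equality up to such constants.

### 2.2. Method

Let $Z$ be the centered Matérn field with covariance
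$$K_\lambda(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}(\lambda^2+|\omega|^2)^{-s}\,d\omega .$$
Its reproducing kernel Hilbert space is $(H^s,\mathcal E)$. The field $b^{-\nu}Z(x_0+b\,\cdot)$ is Matérn with parameter $b\lambda$. We may therefore place the target at the origin and choose a convenient unit of length $b$. Dense sampling corresponds to small $\lambda$.

To accommodate boundary conditioning, we allow a closed set $F$, possibly empty, on which $Z$ is known. Put $Z^\circ=Z-E[Z\mid Z_F]$. Its reproducing kernel Hilbert space is $H_F=\{f\in H^s:f|_F=0\}$. Hence, for every finite signed measure $\mu$,
$$\operatorname{Var}\Big(\int Z^\circ d\mu\Big)=\sup_{0\ne f\in H_F}\frac{(\int f\,d\mu)^2}{\mathcal E(f,f)}. \tag{2.1}$$

At each site $x$ of a locally finite set $X$, we observe $Y_x=Z(x)+\tau\varepsilon_x$, with independent standard normal errors. For $A\subseteq X$, let
$$v(A)=\operatorname{Var}\{Z(0)\mid Y_A,Z_F\},\qquad \Delta(A)=v(A)-v(X).$$
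Thus $\Delta(A)$ is the mean squared difference between the local and exact posterior means. The expected Kullback–Leibler divergence from the exact posterior of $Z(0)$ to the local one is $\frac12\log\{1+\Delta(A)/v(X)\}$.

The exact predictor gives a small weight to every distant observation. At fractional order these weights do not cancel, so together they measure a large-scale average of the field. A thin set of distant observations can estimate that average, provided its spacing grows at the right speed.

### 2.3. Mirror selection and prediction steps

Suppose that a unit cube contains about $N$ sites, and that the budget is $m$.

*Selection step*

1. Set $R=c_0(m/N)^{1/d}$, where the constant $c_0$ is small enough for step 3 to respect the budget.
2. Mark every $z\in\mathbb Z^d$ with $|z|\le R$. For $z\ne0$, also mark its mirror image $z^*=R^2z/|z|^2$.
3. Let $S_m$ consist of all sites in the lattice cubes that contain a marked point.

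*Prediction step*

4. Return the Gaussian posterior of $Z(0)$ given $Y_{S_m}$ and $Z_F$.

**Remark.** There are $O(R^d)$ marked points. They extend to distance $R^2$, and their spacing at distance $r\ge R$ is about $(r/R)^2$. Once the unit of length is fixed, the selection uses neither the responses nor the kernel parameters.

## 3. Theoretical properties

Fix $\Lambda\ge1$ and let $0<\lambda\le\Lambda$. We consider two kinds of design.

(A1) *Noisy observations.* Here $F=\emptyset$ and $\tau^2=N\ge1$. Every translate of $Q_0$ contains between $N/\Lambda$ and $\Lambda N$ sites.

(A2) *Exact observations.* Here $\tau=0$ and $N=1$. Every translate of $Q_0$ meets $X\cup F$. The origin and the sites are at distance at least $1/\Lambda$ from one another and from $F$.

The relation $\tau^2=N$ only fixes the unit of length. In Theorems 1–3, the constants depend only on $d,\nu,\Lambda$.

**Theorem 1. (Decay of the Exact Weights)** *Under (A1) or (A2), we have $v(X)\asymp1$. Up to a term determined by $Z_F$, the exact posterior mean is $\sum_xa_xY_x$, where*
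$$|a_x|\le CN^{-1}\langle x\rangle^{-\kappa}.$$
*The posterior covariance $\psi(y)=\operatorname{Cov}\{Z(y),Z(0)\mid Y_X,Z_F\}$ satisfies $|\psi(y)|\le C\langle y\rangle^{-\kappa}$ and $\|\psi\|_s\le C$.*

Put $M=\int\psi$, so that $|M|\le C$. Put also $R_0=\min\{1/\lambda,\operatorname{dist}(0,F)\}$. The lower bounds use one further condition.

(A3) The order $s$ is not an integer, and $|M|\ge1/\Lambda$.

The condition on $M$ is not assumed in Theorems 4–6, where we verify it. Write $t=m/N$, and let $\mathrm{NN}_m$ be the set of the $m$ sites nearest to the origin, or all of $X$ if it has fewer sites.

**Theorem 2. (Nearest-Neighbor Rate)** *Assume (A1) or (A2), and let $t\ge C$.*

(T2.1) *We have $\Delta(\mathrm{NN}_m)\le Ct^{-2-2\nu/d}$.*

(T2.2) *If (A3) holds and $t\le cR_0^d$, then $\Delta(\mathrm{NN}_m)\ge ct^{-2-2\nu/d}$. The same lower bound holds for the $m$ sites with the largest $|a_x|$.*

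**Theorem 3. (Optimal Subset Rate)** *Assume (A1) or (A2), and let $t\ge C$.*

(T3.1) *We have $\Delta(S_m)\le Ct^{-3-4\nu/d}$.*

(T3.2) *If (A3) holds and $t\le cR_0^d$, then $\Delta(A)\ge ct^{-3-4\nu/d}$ for every $A\subseteq X$ with $|A|\le m$.*

From now on $s$ is not an integer and $\lambda$ is fixed. Constants may depend on the fixed model parameters, but not on $n$ or $m$.

First consider ordinary regression. The inputs $X_1,\dots,X_n$ are independent draws from a density $p$ on $[0,1]^d$ that is bounded above and away from zero. The target $x_0$ is an interior point at which $p$ is continuous. The responses are $Z(X_i)+\sigma\varepsilon_i$ with $\sigma>0$. Take
$$b=(\sigma^2/n)^{1/(2s)},\qquad N=nb^d\asymp n^{2\nu/(2\nu+d)},$$
and form $S_m$ with unit of length $b$. Let $V(A)$ be the posterior variance at $x_0$ given the subset $A$, and let $V$ be the variance given all the data.

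**Theorem 4. (Regression with Random Inputs)** *With probability tending to one over the inputs, the following hold for all $m$ in the stated ranges.*

(T4.1) *For $CN\le m\le cn$,*
$$V(\mathrm{NN}_m)/V-1\asymp(N/m)^{2+2\nu/d}.$$

(T4.2) *For $CN\le m\le c\sqrt{nN}$,*
$$\min_{|A|\le m}V(A)/V-1\ \asymp\ V(S_m)/V-1\ \asymp\ (N/m)^{3+4\nu/d}.$$

Next consider the joint distribution. Let $\Omega=(0,1)^d$ and $F=\Omega^c$. At integer order, this conditioning gives a Dirichlet Green function, as in [14, 15].

(A4) The $n$ sites lie in $\Omega$, at distance at least $n^{-1/d}/\Lambda$ from one another and from $F$. Every point is within $\Lambda n^{-1/d}$ of $X\cup F$.

In the maximin ordering, $x_j$ is a site farthest from $F\cup\{x_1,\dots,x_{j-1}\}$. Let $P$ be the law of $(Z^\circ(x_j))_{j\le n}$. For sets $A_j\subseteq\{x_1,\dots,x_{j-1}\}$, the Vecchia approximation $P_A$ is the product of the conditional laws of $Z^\circ(x_j)$ given $Z^\circ_{A_j}$.

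**Theorem 5. (Vecchia Approximation Rate)** *Assume (A4), use the maximin ordering, and let $C\le m\le cn$.*

(T5.1) *With the $m$ nearest predecessors, $\mathrm{KL}(P\|P_A)\asymp nm^{-2-2\nu/d}$.*

(T5.2) *The minimum of $\mathrm{KL}(P\|P_A)$ over all sets with $|A_j|\le m$ is of order $nm^{-3-4\nu/d}$. Mirror selection attains this order, with a unit of length $b_j\asymp j^{-1/d}$ at step $j$.*

Table 2 gives the resulting sizes for three common kernels.

**Table 2.** Order of $m$ necessary and sufficient for bounded divergence when $d=2$

| Conditioning sets | $\nu=1/2$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|
| Nearest neighbors | $n^{2/5}$ | $n^{2/7}$ | $n^{2/9}$ |
| Mirror, or best possible | $n^{1/4}$ | $n^{1/6}$ | $n^{1/8}$ |

Polynomial growth cannot be avoided by changing the ordering.

**Theorem 6. (Limit of Sparse Precision Approximations)** *Assume (A4). Let $Q$ be a centered Gaussian law on $\mathbb R^n$ whose precision matrix has at most $qn$ nonzero entries. If $\mathrm{KL}(P\|Q)\le1$, then*
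$$q\ge cn^{d/(3d+4\nu)}.$$
*In particular, a Vecchia approximation of this accuracy requires $m+1\ge cn^{d/(6d+8\nu)}$ under every ordering.*

## 4. Discussion

Integer and fractional orders behave differently. At integer order, [14] obtains bounded divergence with polylogarithmically many neighbors. At every other order polynomially many are necessary, and their placement changes the exponent. The lower bounds come from an interaction kernel proportional to $1/\Gamma(-s)$, which vanishes precisely at integer order.

Several questions remain. Our constants depend on $d$ and have not been optimized, so the theorems do not say at which finite budget mirror selection overtakes nearest neighbors. We report no experiments. Theorem 4 concerns interior targets, and Theorems 5 and 6 use boundary conditioning. Targets near an unconditioned boundary need a separate analysis. Finally, we do not know whether another ordering can improve on (T5.2), or whether the greedy methods of [6, 9] attain the optimal exponent.

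## Appendix A. Proofs of the main results

The sampling inequality and local polynomial reproduction below are standard in scattered data approximation [20], and we include short proofs. The decay argument adapts cutoff localization [12] to a nonlocal operator, in the spirit of Jaffard's theorem [10]. For algebraic decay on regular grids, see [3]. Summarizing distant cells by their moments is the principle behind tree codes [2].

Fix a smooth $\beta\ge0$, supported in $\{|x|<1/(2\Lambda)\}$, with $\beta(0)=1$. Put $\beta_x=\beta(\cdot-x)$. For $1/\Lambda$-separated centers the supports are disjoint, so comparison with the Sobolev norm of integer order $\lceil s\rceil$ gives
$$\Big\|\sum_xc_x\beta_x\Big\|_s^2\le C\sum_xc_x^2. \tag{A.1}$$
Let $k=\lceil s\rceil-1$. Call a measure *balanced* if it annihilates all polynomials of degree at most $k$.

**Lemma 7.** *Let $f\in H^s$ and $D\ge1$.*

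(a) *We have $\sum_{z\in\mathbb Z^d}\sup_{|y-z|\le D}f(y)^2\le C_D\|f\|_s^2$.*

(b) *For any points $y_z\in Q_z$, we have $\|f\|_s^2\le C\{|f|_s^2+\sum_zf(y_z)^2\}$.*

(c) *Let $\ell>0$. If finitely many balanced measures $\mu_z$ are supported in the balls $B(\ell z,D\ell)$, then*
$$\operatorname{Var}\Big(\sum_z\int Z\,d\mu_z\Big)\le C_D\,\ell^{2\nu}\sum_z\|\mu_z\|^2 .$$

*Proof.* (a) Choose points $y_z$ with $|y_z-z|\le D$. Since $K_1$ is bounded and decays exponentially, every finitely supported sequence $c$ satisfies
$$\Big(\sum_zc_zf(y_z)\Big)^2\le\|f\|_s^2\sum_{z,w}c_zc_wK_1(y_z-y_w)\le C_D\|f\|_s^2\sum_zc_z^2 .$$
The claim follows by duality.

For the other parts, write $f=f_1+f_2$ with $\hat f_1=\hat f\,\mathbf 1\{|\omega|\le\epsilon\}$, where $0<\epsilon\le1$. Then $\|f_2\|_s\le C_\epsilon|f|_s$.

(b) Applying (a) to $\nabla f_1$ gives
$$\|f_1\|_{L^2}\le\Big(\sum_zf_1(y_z)^2\Big)^{1/2}+C\epsilon\|f_1\|_{L^2}.$$
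Fix $\epsilon$ with $C\epsilon\le1/2$. Substitute $f_1=f-f_2$ in the sum, apply (a) to $f_2$, and use $\|f_1\|_s\le C\|f_1\|_{L^2}$.

(c) First take $\ell=\epsilon=1$. Since $k+1\ge s$, every derivative of $f_1$ of order $k+1$ has $H^s$ norm at most $C|f|_s$. In each ball, subtract the degree-$k$ Taylor polynomial of $f_1$. Part (a), applied to these derivatives and to $f_2$, then yields
$$\Big|\sum_z\int f\,d\mu_z\Big|\le C_D|f|_s\Big(\sum_z\|\mu_z\|^2\Big)^{1/2}.$$
For general $\ell$, use $|f(\ell\,\cdot)|_s=\ell^\nu|f|_s$. Conclude from $|f|_s^2\le\mathcal E(f,f)$ and (2.1) with $F=\emptyset$. ∎

**Lemma 8.** (a) *If $f,g\in H^s$ have disjoint compact supports, then*
$$\mathcal E(f,g)=\iint G(x-y)f(x)g(y)\,dx\,dy,\qquad |G(x)|\le C|x|^{-\kappa}.$$
*If $s$ is not an integer, then $G$ has constant sign and $|G(x)|\ge c|x|^{-\kappa}$ for $\lambda|x|\le1$.*

(b) *Fix a real $\theta\in C_c^\infty$, and put $\theta_z=\theta(\cdot/T-z)$ for $T\ge1$. Then, for all $f,g\in H^s$,*
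$$|\mathcal E(\theta_zf,g)-\mathcal E(f,\theta_zg)|\le CT^{-1}\|f\|_s\|g\|_s .$$

*Proof.* (a) At integer order the form is local, so $G=0$. Otherwise, apply the identity
$$u^s=\frac1{\Gamma(-s)}\int_0^\infty\Big(e^{-ru}-\sum_{j=0}^{\lfloor s\rfloor}\frac{(-ru)^j}{j!}\Big)r^{-1-s}\,dr$$
to $u=\lambda^2+|\omega|^2$. The integrand has constant sign, which justifies Fubini's theorem. For smooth $f,g$, the polynomial terms are differential operators and contribute zero. The heat kernel term gives, after the substitution $r\mapsto|x|^2r$,
$$G(x)=\frac{|x|^{-\kappa}}{(4\pi)^{d/2}\Gamma(-s)}\int_0^\infty e^{-1/(4r)-\lambda^2|x|^2r}\,r^{-1-\kappa/2}\,dr .$$
The assertions about $G$ follow. Mollification extends the identity to $f,g\in H^s$.

(b) Put $W(\omega)=(\lambda^2+|\omega|^2)^s$ and $\xi=\omega-\omega'$. Up to a constant, the difference is
$$\iint\{W(\omega)-W(\omega')\}\,\hat\theta_z(\xi)\hat f(\omega')\overline{\hat g(\omega)}\,d\omega\,d\omega' .$$
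Since $s>1/2$, we have $|\nabla W(\omega)|\le C\langle\omega\rangle^{2s}$ uniformly in $\lambda\le\Lambda$. Hence
$$|W(\omega)-W(\omega')|\le C|\xi|\langle\xi\rangle^s\langle\omega\rangle^s\langle\omega'\rangle^s .$$
Now use Cauchy–Schwarz and $\int|\xi|\langle\xi\rangle^s|\hat\theta_z(\xi)|\,d\xi\le C/T$. ∎

**Proof of Theorem 1.** Put $J=\lceil N/\Lambda\rceil$. Choose disjoint sets $L_1,\dots,L_J\subseteq X\cup F$, each having one point in every lattice cube. We call them *layers*.

Let $H_0=H^s$ under (A1), and $H_0=\{f\in H^s:f|_{X\cup F}=0\}$ under (A2). On $H_0$, define
$$\mathcal A(f,g)=\mathcal E(f,g)+N^{-1}\sum_{x\in X}f(x)g(x).$$
Lemma 7(a), together with Lemma 7(b) averaged over the layers, gives $\mathcal A(f,f)\asymp\|f\|_s^2$. There is therefore a unique $\psi\in H_0$ with $\mathcal A(\psi,f)=f(0)$ for all $f\in H_0$, and $\|\psi\|_s\le C$. Moreover,
$$\psi(0)=\sup_{0\ne f\in H_0}f(0)^2/\mathcal A(f,f)\asymp1,$$
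where the lower bound uses $f=\beta$. We identify $\psi$ with the posterior covariance below.

*Decay.* Choose $\theta\in C_c^\infty((-1,1)^d)$ with $\theta\ge0$ and $\sum_z\theta(\cdot-z)=1$. Put $\psi_z=\theta_z\psi\in H_0$ and $u_z=\|\psi_z\|_s$. The sequence $u$ is bounded, and $\psi=\sum_w\psi_w$ in $H^s$. The second term of $\mathcal A$ commutes with multiplication by $\theta_z$, so
$$\mathcal A(\psi_z,\psi_z)=\theta_z(0)\psi_z(0)+\sum_w\{\mathcal E(\theta_z\psi_w,\psi_z)-\mathcal E(\psi_w,\theta_z\psi_z)\}.$$

If $|w-z|_\infty\le2$, Lemma 8(b) bounds the summand by $CT^{-1}u_wu_z$. Otherwise $\theta_z\psi_w=0$, and the supports are at distance at least $cT|w-z|$. Since $\|\psi_w\|_{L^1}\le CT^{d/2}u_w$, Lemma 8(a) bounds the summand by $CT^{d-\kappa}|w-z|^{-\kappa}u_wu_z$. As $\kappa-d>1$, we obtain
$$u_z\le C\mathbf 1\{z=0\}+CT^{-1}(h*u)_z,\qquad h_z=\langle z\rangle^{-\kappa},$$
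with $C$ independent of $T$.

The sequence $h$ is summable and satisfies $h*h\le Ch$. Fix $T$ so large that the operator $u\mapsto CT^{-1}h*u$ has norm at most $1/2$ on $\ell^\infty$ and maps $h$ to a sequence bounded by $h/2$. Iteration gives $u_z\le C\langle z\rangle^{-\kappa}$. Sobolev embedding then gives the pointwise bound on $\psi$.

*Weights.* Under (A1), put $a_x=\psi(x)/N$, which has the required decay. Under (A2), put $a_x=-\mathcal E(\psi,\beta_x)$. Lemma 8(a) and the boundedness of $\mathcal E$ give
$$|a_x|\le C\sum_w\langle x/T-w\rangle^{-\kappa}u_w\le C\langle x\rangle^{-\kappa}.$$
In both cases,
$$\mathcal E(\psi,f)=f(0)-\sum_xa_xf(x)\qquad\text{for all }f\in H_F. \tag{A.2}$$
Under (A1) this is the definition of $\psi$. Under (A2), apply that definition to $f-\sum_xf(x)\beta_x$, which lies in $H_0$ by (A.1) and Lemma 7(a).

Let $e=Z^\circ(0)-\sum_xa_x\{Z^\circ(x)+\tau\varepsilon_x\}$. Taking $f=\operatorname{Cov}\{Z^\circ(\cdot),Z^\circ(y)\}$ in (A.2) shows that $\operatorname{Cov}\{e,Z(y)\}=\psi(y)$. Consequently $\operatorname{Cov}(e,Y_x)=\psi(x)-\tau^2a_x=0$. Also $e$ is independent of $Z_F$. Thus $e$ is the exact prediction error, $\psi$ is the posterior covariance, and $v(X)=\psi(0)$. ∎

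For finite $A$, orthogonality now gives
$$\Delta(A)=\min_{\operatorname{supp}c\subseteq A}\Big\{\operatorname{Var}\Big(\sum_x(a_x-c_x)Z^\circ(x)\Big)+\tau^2\sum_x(a_x-c_x)^2\Big\}. \tag{A.3}$$

The upper bounds move the omitted weights onto retained sites. Define the *cost* of replacing a measure $\alpha$ by a finitely supported measure $\mu$ as
$$\operatorname{Var}\Big(\int Z\,d(\alpha-\mu)\Big)^{1/2}+\Big(\sum_y\mu(\{y\})^2\Big)^{1/2}.$$
The cost is subadditive in the pair $(\alpha,\mu)$.

To construct replacements, fix a unisolvent set for polynomials of degree at most $k$ in the unit ball. By continuity, there is $\gamma\in(0,1)$ such that moving each node by at most $\gamma$ preserves unisolvence and keeps the Lagrange coefficients bounded. Say that a set $L$ *covers* $B(y,\rho)$ if every point of this ball is within $\gamma\rho$ of $L$. In that case, interpolation provides measures $\mu^x$, $x\in\mathbb R^d$, on a common finite subset of $L\cap B(y,2\rho)$, such that
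$$\delta_x-\mu^x\text{ is balanced},\qquad\|\mu^x\|\le C\langle(x-y)/\rho\rangle^k. \tag{A.4}$$

**Lemma 9.** (a) *Let $R\ge1$, and let the finite set $A$ contain all sites with $|x|\le R/2$. Suppose that, for each layer $L_j$, the measure $\alpha=\sum_{x\notin A}a_x\delta_x$ has a replacement on $L_j\cap(A\cup F)$ of cost at most $\eta$. Then $\Delta(A)\le C(\eta^2+R^{d-2\kappa})$.*

(b) *Let $\rho\ge1$, and let $L$ cover $B(0,\rho)$. Every restriction of $\sum_{|x|\ge\rho}a_x\delta_x$ has a replacement on $L\cap B(0,2\rho)$ of cost at most $C\rho^{-\kappa/2}$.*

*Proof.* (a) Let $\mu$ be the average of the $J$ replacements. In (A.3), take $c_x=a_x+\mu(\{x\})$ on $A$. Since $Z^\circ$ vanishes on $F$ and conditioning reduces variance, the first term is at most $\eta^2$. The layers are disjoint and $\tau^2\le\Lambda J$, so the second term is at most
$$\tau^2\sum_{x\notin A}a_x^2+\tau^2\eta^2/J\le CR^{d-2\kappa}+\Lambda\eta^2 .$$

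(b) Use the replacement $\sum_xa_x\mu^x$ from (A.4). For each $x$, apply Lemma 7(c) to the single measure $\delta_x-\mu^x$ with $\ell=|x|$. The total cost is at most
$$C\sum_{|x|\ge\rho}|a_x|\,|x|^\nu(|x|/\rho)^k\le C\rho^{d-\kappa+\nu}=C\rho^{-\kappa/2}.$$
The sum converges because $\nu+k<2s=\kappa-d$. ∎

The lower bounds use the fact that the distant weights do not cancel. Fix a nonzero smooth $\phi$ with $0\le\phi\le1$, supported in $\{1<|x|<2\}$. Put $\phi_R=\phi(\cdot/R)$.

**Lemma 10.** *Under (A3), for $C\le R\le R_0/2$,*
$$\Big|\sum_xa_x\phi_R(x)\Big|\ge cR^{-2s},\qquad\mathcal E(\phi_R,\phi_R)\le CR^{d-2s}.$$

*Proof.* Put $g=(\lambda^2-\nabla^2)^s\phi_R$. Since $\lambda R\le1$, a change of variables in the Fourier integrals gives the second inequality, and also $\|\nabla g\|_\infty\le CR^{-2s-1}$. Lemma 8(a) gives $|g(0)|=|\int G\phi_R|\ge cR^{-2s}$.

The function $\phi_R$ vanishes at the origin and on $F$. Also $\int|y||\psi(y)|\,dy\le C$, because $\kappa>d+1$. By (A.2),
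$$-\sum_xa_x\phi_R(x)=\int\psi g=Mg(0)+O(R^{-2s-1}).$$
The first inequality follows for $R\ge C$. ∎

**Proof of Theorem 2.** Let $B_R=\{x\in X:|x|\le R\}$. For $R\ge C$, every layer covers $B(0,R/2)$. The two parts of Lemma 9 give
$$\Delta(B_R)\le CR^{-\kappa}. \tag{A.5}$$
Since $|B_R|\le CNR^d$, the set $\mathrm{NN}_m$ contains $B_R$ for $R=ct^{1/d}$. This proves (T2.1).

Now assume (A3), and let $C\le R\le R_0/2$ and $A\subseteq B_R$. The function $\phi_R$ vanishes on $A\cup F$. Using it in (2.1), we obtain from (A.3) and Lemma 10 that
$$\Delta(A)\ge cR^{-4s}/R^{d-2s}=cR^{-\kappa}. \tag{A.6}$$
In this range $|B_R|\ge cNR^d$, so $\mathrm{NN}_m\subseteq B_R$ for $R=Ct^{1/d}$. This proves the first assertion of (T2.2).

For the second, take $R=C_1t^{1/d}$. By Theorem 1, any $m$ sites contribute at most $CtR^{-\kappa}=CC_1^{-d}R^{-2s}$ to the sum in Lemma 10. For a sufficiently large constant $C_1$, it follows that
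$$\sum_{x\notin A,\ R<|x|<2R}|a_x|\ge cR^{-2s}\qquad\text{whenever }|A|\le m. \tag{A.7}$$
This sum has at most $CNR^d$ terms, so some omitted weight is at least $cR^{-\kappa}/N$ in absolute value. If $A$ holds the $m$ largest absolute weights, all of them are at least this large. Theorem 1 then gives $A\subseteq B_{CR}$, and (A.6) applies. ∎

**Proof of Theorem 3.** Let $R=c_0t^{1/d}$ as in Section 2.3. The set $S_m$ contains $B_{R/2}$. Fix a layer, and let $L$ consist of its points in the selected cubes, so that $L\subseteq S_m\cup F$. We first show that
$$\operatorname{dist}(y,L)\le3\sqrt d\,\max(1,|y|^2/R^2)\qquad\text{for }|y|\le R^2/(2\sqrt d). \tag{A.8}$$

If $|y|\le R$, rounding its coordinates toward zero gives a marked point within $\sqrt d$ of $y$. Otherwise put $y^*=R^2y/|y|^2$, so that $2\sqrt d\le|y^*|<R$. Round $y^*$ toward zero to obtain $z$, with $|y^*|/2\le|z|\le R$. The inversion identity gives
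$$|z^*-y|=\frac{R^2|z-y^*|}{|z||y^*|}\le2\sqrt d\,\frac{|y|^2}{R^2}.$$
Every marked point is within $\sqrt d$ of $L$, which proves (A.8).

*The far tail.* Put $\rho_*=c_1R^2$ for a small constant $c_1$. By (A.8), $L$ covers $B(0,\rho_*)$ when $R\ge C$. Lemma 9(b) replaces the omitted weights with $|x|\ge\rho_*$ at cost at most $CR^{-\kappa}$.

*The intermediate shells.* Divide the other omitted sites into shells $r_i/2<|x|\le r_i$, where $r_i=2^iR$ and $i\ge0$. A nonempty shell has $r_i<2\rho_*$. Partition it by the cubes of side
$$\ell_i=4^i=r_i^2/R^2\le2c_1r_i$$
centered on $\ell_i\mathbb Z^d$.

Put $C_2=12\sqrt d/\gamma$. For sufficiently small $c_1$, the ball of radius $C_2\ell_i$ about the center of any cube meeting the shell lies in $B(0,2r_i)$. By (A.8), $L$ covers that ball. Hence (A.4) replaces the weights in the cube by a nearby measure with the same moments up to degree $k$, and with total variation larger by at most a constant factor.

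There are at most $C(r_i/\ell_i)^d$ cubes, each carrying absolute weight at most $C\ell_i^dr_i^{-\kappa}$. Lemma 7(c) controls the variance part of the cost. The supports of the replacements have bounded overlap and $\ell_i\ge1$, which controls the other part. The squared cost of shell $i$ is therefore at most
$$C\ell_i^{2\nu}(r_i/\ell_i)^d(\ell_i^dr_i^{-\kappa})^2=Cr_i^{d-2\kappa}\ell_i^{2s}=CR^{d-2\kappa}\,2^{-id}.$$
Summing the costs of the shells and the tail gives $CR^{d/2-\kappa}$. Lemma 9(a) yields $\Delta(S_m)\le CR^{d-2\kappa}$. Since $2\kappa-d=3d+4\nu$, this is (T3.1).

*The lower bound.* Every summable sequence $(g_x)$ satisfies
$$\operatorname{Var}\Big(\sum_xg_xZ^\circ(x)\Big)+\tau^2\sum_xg_x^2\ge cN\sum_xg_x^2. \tag{A.9}$$
Under (A1) this is immediate. Under (A2), use $f=\sum_xg_x\beta_x$ in (2.1) and apply (A.1).

Now take $R=C_1t^{1/d}$ as in (A.7). By (A.3), (A.9), (A.7) and Cauchy–Schwarz, every $A$ with $|A|\le m$ satisfies
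$$\Delta(A)\ge cN\sum_{x\notin A}a_x^2\ge cN\frac{R^{-4s}}{NR^d}=cR^{-3d-4\nu}.$$
This proves (T3.2). ∎

**Proof of Theorem 4.** Center at $x_0$ and rescale by $b$. The Matérn parameter becomes $b\lambda$, and the noise variance becomes $\sigma^2b^{-2\nu}=N$. For the analysis only, add noisy observations at the points of $N^{-1/d}\mathbb Z^d$ outside the rescaled domain.

Take a grid aligned with that domain, with mesh between $1/4$ and $1/3$. Each exterior cell contains $\asymp N$ added sites. Each of the $O(n)$ interior cells has a binomial count with mean $\asymp N$. Since $N$ grows as a power of $n$, Chernoff's inequality and a union bound show that (A1) holds with probability tending to one.

We next verify (A3). In Fourier form, (A.2) is an identity between continuous functions. At frequency zero it reads
$$(b\lambda)^{2s}M=1-N^{-1}\sum_x\psi(x).$$
On every fixed cube, the mass of $N^{-1}\sum_x\delta_x$ converges in probability to $p(x_0)$ times the volume. By Theorem 1 and Sobolev embedding, all the possible functions $\psi$ share a modulus of continuity and the envelope $C\langle x\rangle^{-\kappa}$. Truncating to a large cube and subdividing it finely therefore gives
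$$N^{-1}\sum_x\psi(x)-p(x_0)M\longrightarrow0$$
in probability. Since $|M|\le C$ and $b\to0$, we get $M\to1/p(x_0)$ in probability. Thus (A3) holds with probability tending to one, after enlarging $\Lambda$.

Let $X'$ be the set of actual sites. It contains $B_{c/b}$, so (A.5) gives
$$0\le\Delta(X')\le Cb^\kappa=C(N/n)^{\kappa/d}.$$
For $A\subseteq X'$,
$$V(A)/V-1=\{\Delta(A)-\Delta(X')\}/v(X'),\qquad v(X')\asymp1 .$$
Also $R_0^d\asymp n/N$.

If $m\le cn$ with $c$ small, then $\mathrm{NN}_m\subseteq X'$, and $\Delta(X')$ is at most half the lower bound in (T2.2). This proves (T4.1).

If $m\le c\sqrt{nN}$, then $t^2\le c^2n/N$. The set $S_m$ has radius $O(t^{2/d})$, so it lies in $X'$. Moreover $\Delta(X')\le Ct^{-2\kappa/d}$, which is at most half the lower bound in (T3.2) when $t\ge C$. This proves (T4.2). ∎

**Proof of Theorem 5.** Put $F_j=F\cup\{x_1,\dots,x_j\}$ and $\ell_j=\operatorname{dist}(x_j,F_{j-1})$. The sequence $\ell_j$ is nonincreasing and is at least $n^{-1/d}/\Lambda$. The first $j$ sites are at distance at least $\ell_j$ from one another and from $F$. By (A4) and the maximin rule, every point is within $(1+\Lambda^2)\ell_j$ of $F_{j-1}$. Volume comparison gives $\ell_j\asymp j^{-1/d}$.

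Rescale the $j$th prediction problem by $b_j=3(1+\Lambda^2)\ell_j$. It satisfies (A2) with a constant independent of $j$ and $n$. Write $v_j,\Delta_j,M_j$ for its rescaled quantities. The chain rule gives
$$\mathrm{KL}(P\|P_A)=\frac12\sum_{j=1}^n\log\{1+\Delta_j(A_j)/v_j\},\qquad v_j\asymp1 . \tag{A.10}$$
The upper bounds follow from (T2.1) and (T3.1).

For the lower bounds, we show that $|M_j|\ge c$ for a positive fraction of the indices. Let
$$U_j=\operatorname{Var}\Big(\int_\Omega Z\ \Big|\ Z_{F_j}\Big).$$
The $j$th posterior covariance vanishes outside $\Omega$. The Gaussian conditioning formula and rescaling therefore give
$$U_{j-1}-U_j=b_j^\kappa M_j^2/v_j. \tag{A.11}$$

We bound $U_j$ by the usual arguments for average-case integration [13], applying (2.1) with $F_j$ in place of $F$. By Lemma 7(b), rescaled, a function vanishing on $F_n$ satisfies $\|f\|_{L^2}\le Cb_n^s|f|_s$. Hence $U_n\le Cn^{-2s/d}$.

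Conversely, divide $\Omega$ into $\lceil(2j)^{1/d}\rceil^d$ equal cubes. At least half have none of the first $j$ sites in their interior. Place a scaled bump of height one inside each of these. Their sum $f$ has $\int f\ge c$, and (A.1), rescaled, gives $\mathcal E(f,f)\le Cj^{2s/d}$. Hence $U_j\ge cj^{-2s/d}$.

For a small constant $\epsilon>0$ and large $n$, we conclude that $U_{\lceil\epsilon n\rceil}-U_n\ge cn^{-2s/d}$. For $j>\epsilon n$, we have $b_j^\kappa\le Cn^{-1-2s/d}$. Thus (A.11) implies
$$\sum_{j>\epsilon n}M_j^2\ge cn .$$
Since $|M_j|\le C$, at least $cn$ of these indices satisfy $|M_j|\ge c$.

By separation, at most $C(\eta+n^{-1/d})n$ sites lie within distance $\eta$ of $F$. Discarding them for a small constant $\eta$ leaves at least $cn$ indices at which (A3) holds and $R_0\ge cn^{1/d}$. Applying (T2.2) or (T3.2) to these terms of (A.10) completes the proof. ∎

**Proof of Theorem 6.** Since $q\ge1$, we may assume that $n$ is large. Consider predicting each site from all the others. With unit $b=6\Lambda n^{-1/d}$, these problems satisfy (A2) with a common constant. Let $v_j$ and $M_j$ now refer to them.

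In the original coordinates, let $\chi_j$ be the $j$th posterior covariance divided by its value at $x_j$. It is the Lagrange function at $x_j$ for the kernel of $Z^\circ$, and $\int\chi_j=b^dM_j/v_j$.

Fix $f\in C_c^\infty(\Omega)$ with $\int f=1$. Its interpolant $If=\sum_jf(x_j)\chi_j$ is an $\mathcal E$-orthogonal projection of $f$. The difference $f-If$ vanishes on $X\cup F$, so Lemma 7(b) gives $\|f-If\|_{L^2}\le Cb^s$. Therefore $\int If\ge1/2$, and $\sum_j|M_j|\ge cn$. As in the preceding proof, at least $cn$ indices satisfy (A3) and $R_0\ge cn^{1/d}$. Call them good.

In rescaled units, let $\Sigma$ be the covariance of $P$ and $\Theta$ the precision matrix of $Q$. By (A.9), $\Sigma\succeq cI$. The eigenvalues $\zeta_i$ of $\Sigma^{1/2}\Theta\Sigma^{1/2}$ satisfy
$$\sum_i(\zeta_i-1-\log\zeta_i)=2\,\mathrm{KL}(P\|Q)\le2 .$$
They are therefore bounded, and $\sum_i(\zeta_i-1)^2\le C$. With $W\sim\mathcal N(0,\Sigma)$, it follows that
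$$C\ge\|\Sigma^{1/2}(\Theta-\Sigma^{-1})\Sigma^{1/2}\|_{\mathrm F}^2\ge c\sum_j\operatorname{Var}\{(\Theta W)_j-(\Sigma^{-1}W)_j\}.$$

Let $A_j$ be the off-diagonal support of row $j$ of $\Theta$. The variable $(\Sigma^{-1}W)_j$ has variance $1/v_j$. Its projection onto the span of $W_j$ and $W_{A_j}$ has variance $1/v_j(A_j)$. Since $(\Theta W)_j$ lies in that span,
$$\sum_j\Big\{\frac1{v_j}-\frac1{v_j(A_j)}\Big\}\le C .$$

At least half of the good indices have $|A_j|\le Cq$. If $q\ge cn$, there is nothing to prove. Otherwise, (T3.2) shows that each of these indices contributes at least $cq^{-3-4\nu/d}$. Thus $nq^{-3-4\nu/d}\le C$, which is the first assertion.

A Vecchia precision matrix is a sum of $n$ rank-one matrices, each with at most $(m+1)^2$ nonzero entries. Taking $q=(m+1)^2$ gives the second assertion. ∎
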